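\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title[Accelerating the convergence to the Gaussian random field]{Wide neural networks: how far can the convergence to the Gaussian random field be accelerated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
At initialization, a network made of $n$ i.i.d.\ perceptrons converges to a Gaussian random field. Carvalho, Costa, Mour\~ao and Oliveira asked whether a choice of the distribution of the perceptrons can accelerate this convergence, and observed that symmetry improves the rate from $n^{-1/2}$ to $n^{-1}$. We study how far one can go, for inputs in an interval and a nondegenerate limit. We obtain:
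\begin{itemize}
\item A smooth activation function and an initialization for which the rate is $n^{-2}$, in total variation, on every finite set of inputs. The limiting covariance can be placed arbitrarily close to any continuous stationary one.
\item A matching lower bound: no continuous activation function gives a rate better than $n^{-2}$. The only additional hypothesis is mild regularity of the law of the hidden weight and bias.
\item A proof that the usual networks stop at $n^{-1}$. This holds for every activation function if the parameters have a joint density, and for every initialization if the activation function is ReLU or $\tanh$.
\end{itemize}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Context}

A randomly initialized network with one hidden layer becomes a Gaussian random field as its width $n$ tends to infinity \cite{Neal}. Carvalho, Costa, Mour\~ao and Oliveira \cite{CCMO} expanded the deviations from this limit in powers of $n^{-1/2}$, allowing a general joint law for the four parameters of a perceptron. In the remark that follows their Theorem 1 they ask which conditions on the perceptrons make the convergence faster. They note that the term of order $n^{-1/2}$ disappears when the output parameters are symmetric.

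This leaves the rate $n^{-1}$, which is known to be sharp for Gaussian weights \cite{FHMNP}. It is then natural to ask how many further terms can be removed, if both the initialization and the activation function may be chosen.

\subsection{Summary}

Removing terms of the expansion amounts to making the cumulants of a single perceptron vanish at all inputs simultaneously. A perceptron has only four parameters, and it has to imitate a Gaussian field of infinite rank.

We show that the imitation can be exact up to the fifth cumulant. The activation function that achieves this is built from lacunary Fourier series, and the bias selects both the amplitudes and the phases of the modes.

We then show that the imitation cannot extend to the sixth cumulant. There are two mechanisms. If the hidden weight and bias vary in two dimensions, Gaussian sixth moments force the activation function to be smooth, and then to be a polynomial. If only one of them varies continuously, Gaussian fourth moments force the activation function to be mean periodic. Its modes then have nearly equal moduli with high probability, which Gaussian sixth moments rule out. Both mechanisms give the exponent $2$.

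\subsection{Main results}

Fix a compact interval $I\subset\R$ with nonempty interior $I^\circ$, and a continuous function $\sigma:\R\to\R$. We write $(a,w,b,c)$ for the parameters called $(W^{(2)},W^{(1)},b^{(1)},b^{(2)})$ in \cite{CCMO}. They need not be independent. The perceptron and the network are
\[
p(x)=a\,\sigma(wx+b)+c,\qquad f^{(n)}(x)=\frac1{\sqrt n}\sum_{j=1}^n p_j(x),\qquad x\in I,
\]
where the $p_j$ are independent copies of $p$.

We call the network \emph{admissible} if $\E p(x)=0$ and $\E p(x)^6<\infty$ for all $x\in I$, and the covariance $\mathbf C(x,y)=\E[p(x)p(y)]$ is nondegenerate, meaning that the matrix $(\mathbf C(x_i,x_j))$ is invertible for distinct inputs. Nondegeneracy is also assumed in \cite{CCMO}. Without it the question is trivial, since constant $(w,b)$ and Gaussian $(a,c)$ give an exactly Gaussian field.

For $x=(x_1,\dots,x_k)\in I^k$, let $\bbP^{(n)}_x$ be the law of $(f^{(n)}(x_1),\dots,f^{(n)}(x_k))$ and $\bbP^\infty_x$ its Gaussian limit. We write $\pi(\cdot,\cdot)$ for the Prokhorov distance and $d_{TV}$ for the total variation distance, so that $\pi\le d_{TV}$.

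\subsubsection{Acceleration}

\begin{theorem}\label{thmA}
Let $K:\R\to\R$ be continuous and positive definite, let $\e>0$, and let $\eta_n\to\infty$. There is an admissible network in which $\sigma$ is smooth and bounded together with each of its derivatives, $a$ is a random sign, $w$ is constant, $b$ has a density and is independent of $a$, and $c=0$, such that:
\begin{enumerate}[(i)]
\item $|\mathbf C(x,y)-K(x-y)|\le\e$ for all $x,y\in I$.
\item For every $k$ and every $x\in I^k$ there is $C_x$ such that, for all $n$,
\[
d_{TV}\big(\bbP^{(n)}_x,\bbP^\infty_x\big)\le \frac{C_x}{n^2}.
\]
\item For large $n$, the Prokhorov distance between the laws of $f^{(n)}$ and of its limit, on $C(I,\R)$ with the supremum norm, is at most $\eta_n n^{-2}$.
\end{enumerate}
\end{theorem}

\subsubsection{Obstructions}

We call the hidden parameters $(w,b)$ \emph{regular} if one of the following holds:
\begin{enumerate}
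\item[(R1)] the law of $(w,b)$ has an atom or a nonzero absolutely continuous component;
\item[(R2)] one of $w,b$ is discrete and the other has a density.
\end{enumerate}
This covers all laws of $(w,b)$ with a density, a zero bias combined with a weight that has a density, and the network of Theorem \ref{thmA}. It also covers all independent $w,b$ whose laws have no singular continuous part. It places no restriction on $(a,c)$.

\begin{theorem}\label{thmB}
For every admissible network with regular hidden parameters there are $k$, $x\in I^k$ and $\kappa>0$ such that, for all large $n$,
\[
\pi\big(\bbP^{(n)}_x,\bbP^\infty_x\big)\ge\frac{\kappa}{n^2}.
\]
\end{theorem}

Thus, over all continuous activation functions and all regular initializations, the best exponent valid on every finite set of inputs is exactly $2$, and it is attained. The last result explains why a network attaining it has to be unusual.

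\begin{theorem}\label{thmC}
Consider an admissible network for which one of the following holds:
\begin{enumerate}[(i)]
\item $|a|$ is not almost surely equal to a function of $(w,b)$, as happens whenever $(a,w,b)$ has a joint density;
\item $\sigma$ is $C^\infty$ on a dense open set, and the law of $(w,b)$ has a nonzero absolutely continuous component;
\item $\sigma$ is ReLU, $\tanh$ or the logistic function.
\end{enumerate}
Then there are $k$, $x\in I^k$ and $\kappa>0$ such that $\pi(\bbP^{(n)}_x,\bbP^\infty_x)\ge\kappa/n$ for all large $n$. In case (iii), any five distinct equally spaced inputs will do.
\end{theorem}

\begin{remark}
The inputs in Theorem \ref{thmB} depend on the network, and we do not bound their number. We do not know whether regularity can be dropped. It excludes, for instance, Cantor-type laws and the uniform law on a circle. All three theorems concern initialization, and we do not claim that the acceleration survives training.
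\end{remark}

\subsection{Related works}

Edgeworth corrections for shallow networks appear in Antognini \cite{Ant}, for one input and symmetric weights, and in \cite{CCMO} for several inputs and general laws. For Gaussian weights and any fixed depth, Favaro, Hanin, Marinucci, Nourdin and Peccati \cite{FHMNP} proved that $n^{-1}$ is the exact rate at one input. Celli and Peccati \cite{CP} obtained this rate in total variation at several inputs.

Celli \cite{Celli} proved matching upper and lower bounds of order $n^{-m}$ for the distance to an Edgeworth expansion. There the faster rates come from correcting the approximating measure, and the lower bounds use Gaussian output weights. Here the approximating measure stays Gaussian and the network is what we choose. Upper bounds for general weights, in function space and during training are given in \cite{Celli2}, \cite{EMS} and \cite{MAT}, respectively.

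In neural network field theory, finite width cumulants are regarded as interactions \cite{DHMSS}. Zhang \cite{Zhang} reduces finite width errors by a choice of architecture. Obstructions to realizing a field theory at finite width are proved in \cite{FM,Harvey}. In particular, Ferko and Mutchler \cite{FM} exhibit a discrepancy in a correlation function of order $2n+2$, for inputs of dimension at least two. Our obstruction occurs by order six, for scalar inputs. We know of no earlier admissible network that beats $n^{-1}$ on all finite sets of inputs, and of no earlier lower bound of the generality of Theorem \ref{thmB}.

Several of our tools are classical. Cosines with uniform phases are the random features of \cite{RR}. The use of Bessel's inequality in Lemma \ref{lem:H} follows Zygmund's treatment of lacunary series on sets of positive measure \cite[Chapter V]{Zyg}. Frequencies without short additive relations, and the testing of an $L^p$--$L^2$ inequality on a peaked function, come from the theory of $\Lambda(p)$ sets \cite{Rudin}. Lemma \ref{lem:mp} is a local form of the expansion theory of mean periodic functions \cite{Schwartz,Kahane}, for which we include a proof.

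\section{Deviations from Gaussianity and vanishing cumulants}

\subsection{From cumulants to rates}

We say that a centered random vector or field is \emph{Gaussian to order $m$} if all its joint cumulants of orders $3,\dots,m$ vanish. Equivalently, its moments of order at most $m$ are given by Wick's formula.

\begin{lemma}\label{lem:rate}
Let $m\in\{4,6\}$. If the network is admissible and $(p(x_1),\dots,p(x_k))$ is not Gaussian to order $m$, then $\pi(\bbP^{(n)}_x,\bbP^\infty_x)\ge\kappa n^{1-m/2}$ for some $\kappa>0$ and all large $n$.
\end{lemma}

\begin{proof}
By polarization, some $X=\sum u_ip(x_i)$ has a nonzero cumulant $\kappa_l$ with $3\le l\le m$. Take the least such $l$ for this $X$. Then
\[
n\log\E e^{iX/\sqrt n}=-\frac{\E X^2}2+\frac{i^l\kappa_l}{l!}\,n^{1-l/2}+o(n^{1-l/2}).
\]
So the integrals of $y\mapsto e^{i\langle u,y\rangle}$ against the two measures differ by at least a constant times $n^{1-l/2}$. By Strassen's theorem, for every $\rho$ larger than their Prokhorov distance the measures have a coupling $(Y,Y')$ with $\bbP(|Y-Y'|>\rho)\le\rho$. Hence the same integrals differ by at most $(|u|+2)\rho$.
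\end{proof}

For the upper bound we use the Edgeworth expansion in total variation \cite[Theorem 19.5]{BR}. Let $X$ be a centered random vector with invertible covariance and finite sixth moments, and suppose that some convolution power of its law has a nonzero absolutely continuous component. The theorem states that the law of $n^{-1/2}(X_1+\dots+X_n)$ is within $o(n^{-2})$, in total variation, of its Edgeworth expansion up to the term $n^{-2}$. The term $n^{-j/2}$ vanishes when the cumulants of orders $3,\dots,j+2$ do. Under these hypotheses, therefore,
\begin{equation}\label{eq:BR}
X\text{ Gaussian to order }5\quad\Longrightarrow\quad
d_{TV}\Big(\frac{X_1+\dots+X_n}{\sqrt n},\,\mathcal N(0,\operatorname{Cov}X)\Big)=O(n^{-2}).
\end{equation}

\subsection{The space of increments}

We shall need to reparametrize the input, so we consider a slightly more general field
\[
q(x)=a\,g_h(x)+c,\qquad x\in I.
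\]
Here $(a,h,c)$ is a finite dimensional random vector, and $g_h(x)$ is continuous in $x$ and Borel in $h$. Let $\cH$ be the closed real span in $L^2$ of the increments $q(x)-q(y)$. It is separable, and it is infinite dimensional when the covariance is nondegenerate.

\begin{lemma}\label{lem:H}
Suppose that $q$ is centered, has nondegenerate covariance, and is Gaussian to order $m\in\{4,6\}$. Then:
\begin{enumerate}[(i)]
\item Wick's formula holds in $\cH$ up to order $m$. Moreover, $\int q\,d\ell\in\cH$ for every finite signed measure $\ell$ on $I$ with $\ell(I)=0$.
\item There is a Borel function $\alpha>0$ such that $|a|=\alpha(h)$ almost surely.
\item For every event $A$ with $\bbP(A)>0$, the space $\{\xi\one_A:\xi\in\cH\}$ is infinite dimensional, and there is $C_A$ such that
\[
\|\xi\one_A\|_m\le C_A\|\xi\one_A\|_2\qquad\text{for all }\xi\in\cH .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
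(i) Finite combinations of increments satisfy $\|\xi\|_m\le2\|\xi\|_2$. Their $L^2$ limits are thus $L^m$ limits, and Wick's formula extends to $\cH$. The Paley--Zygmund inequality then gives $\bbP(|\xi|\ge\frac12\|\xi\|_2)\ge\frac3{16}$ on $\cH$. So a sequence in $\cH$ that converges in probability converges in $L^2$. Apply this to the Riemann sums $\sum_j\ell(I_j)q(x_j)$, which lie in $\cH$ and converge almost surely.

(ii) Choose an orthonormal basis $(\xi_i)$ of $\cH$ made of finite combinations of increments, so that $\xi_i=aF_i(h)$. By Wick's formula, the variables
\begin{equation}\label{eq:chaos}
\xi_i\xi_j\quad(i<j),\qquad (\xi_i^2-1)/\sqrt2
\end{equation}
are orthonormal. In particular $k^{-1}\sum_{i\le k}\xi_i^2$ has mean $1$ and variance $2/k$, so it tends to $1$ almost surely as $k$ runs through the squares. Hence $a\neq0$, and $a^{-2}=\lim k^{-1}\sum_{i\le k}F_i(h)^2$ along that sequence.

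(iii) Define a nonnegative operator $T_A$ on $\cH$ by $\langle T_A\xi,\xi'\rangle=\E[\xi\xi'\one_A]$. Bessel's inequality for $\one_A$ and the system \eqref{eq:chaos} gives
\[
\sum_{i,j}\big(\E[\xi_i\xi_j\one_A]-\bbP(A)\delta_{ij}\big)^2\le2\,\bbP(A).
\]
So $T_A-\bbP(A)\,\mathrm{Id}$ is compact. It follows that the kernel $\cH_0$ of $T_A$ is finite dimensional, and that $T_A\ge\gamma$ on $\cH_0^\perp$ for some $\gamma>0$. In particular, restriction to $A$ is injective on the infinite dimensional space $\cH_0^\perp$. Elements of $\cH_0$ vanish on $A$. So if $\xi'$ is the projection of $\xi$ on $\cH_0^\perp$, then
\[
\|\xi\one_A\|_m\le\|\xi'\|_m\le2\|\xi'\|_2\le2\gamma^{-1/2}\|\xi\one_A\|_2.\qedhere
\]
\end{proof}

\section{Accelerating the convergence}\label{sec:example}

Let $a$, $U$ and $r$ be independent. Take $a$ uniform on $\{\pm1\}$, $U$ uniform on $[0,2\pi]$, and $\bbP(r=j)=\rho_j:=2^{-j-1}$ for $j\ge0$. From these three variables we first build an infinite sequence that imitates independent complex Gaussians.

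\subsection{Amplitudes and phases}

The functions $e_j=\rho_j^{-1/2}\one_{\{r=j\}}$, $j\ge0$, are orthonormal, and $\E e_j=\sqrt{\rho_j}$. The reflection in the hyperplane orthogonal to $1+e_0$ sends $e_0$ to the constant $-1$. For $j\ge1$ it sends $e_j$ to
\[
y_j=e_j-\frac{\sqrt{\rho_j}}{1+\sqrt{\rho_0}}\,(1+e_0).
\]
The $y_j$ are therefore orthonormal and have mean zero. They satisfy $-2^{-j/2}\le y_j\le2^{(j+1)/2}$. We may thus define $M_j(r)=\sqrt{1+y_j}$, and obtain
\begin{equation}\label{eq:moduli}
0<M_j\le2^j,\qquad\E M_j^2=1,\qquad\E[M_i^2M_j^2]=1+\delta_{ij}.
\end{equation}

Next we take positive integers $\lambda_1,\lambda_2,\dots$ such that
\begin{equation}\label{eq:Sidon}
\pm\lambda_{j_1}\pm\lambda_{j_2}\pm\lambda_{j_3}\pm\lambda_{j_4}=0\quad\text{only if each index occurs equally often with both signs.}
\end{equation}
In particular they are distinct. They can be chosen one at a time: once $\lambda_1,\dots,\lambda_{j-1}$ are fixed, each signed sum excludes at most one value of $\lambda_j$, so at most $(2j)^4$ values are excluded.

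\begin{lemma}\label{lem:zeta}
The variables $\zeta_j=aM_j(r)e^{i\lambda_jU}$, $j\ge1$, and their conjugates have the same joint moments, up to order five, as independent standard complex Gaussians and their conjugates.
\end{lemma}

\begin{proof}
Moments of odd order vanish because of the sign $a$. By \eqref{eq:Sidon}, averaging over $U$ kills every monomial of degree two or four other than $|\zeta_j|^2$ and $|\zeta_i|^2|\zeta_j|^2$. By \eqref{eq:moduli}, these have the Gaussian expectations $1$ and $1+\delta_{ij}$.
\end{proof}

\subsection{The activation function}

By Bochner's theorem there are $s_1,\dots,s_N>0$ and $\omega_1,\dots,\omega_N\ge0$ such that $\sum_{j\le N}s_j\cos(\omega_jt)$ is within $\e/3$ of $K(t)$ for $|t|\le|I|$. Given $T>0$, we can satisfy \eqref{eq:Sidon} with
\[
T\omega_j<\lambda_j\le T\omega_j+(2N)^4+1,\qquad j\le N.
\]
Fix $T>|I|$ so large that replacing each $\omega_j$ by $\lambda_j/T$ changes the sum by at most $\e/3$. For $j>N$, continue the sequence so that \eqref{eq:Sidon} holds and $\lambda_j\equiv j\pmod{j!}$. Then choose $s_j>0$, for $j>N$, with
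\begin{equation}\label{eq:sj}
\sum_{j>N}s_j\le\e/3,\qquad\sqrt{s_j}\le4^{-j}\lambda_j^{-j}.
\end{equation}
By \eqref{eq:moduli} and \eqref{eq:sj}, the functions
\[
g_r(z)=\sum_{j\ge1}\sqrt{2s_j}\,M_j(r)\cos(\lambda_jz),\qquad r=0,1,2,\dots,
\]
are smooth, and their derivatives of any fixed order are bounded uniformly in $r$ and $z$.

We now place these functions side by side. Take $L$ such that $x/T+u\in[-L,L]$ for all $x\in I$ and $u\in[0,2\pi]$. Take $\chi\in C_c^\infty(-2L,2L)$ equal to $1$ on $[-L,L]$, and set
\[
\sigma(z)=\sum_{l\ge0}\chi(z-4Ll)\,g_l(z-4Ll),\qquad w=\frac1T,\qquad b=4Lr+U,\qquad c=0 .
\]
Then $\sigma$ and the parameters are of the form required in Theorem \ref{thmA}. For $x\in I$ we have the uniformly convergent series
\begin{equation}\label{eq:series}
p(x)=a\,g_r(x/T+U)=\sum_{j\ge1}\sqrt{2s_j}\,\Re\big(\zeta_je^{i\lambda_jx/T}\big).
\end{equation}

\subsection{Proof of Theorem \ref{thmA}}

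By Lemma \ref{lem:zeta} and \eqref{eq:series}, the field $p$ is bounded, centered and Gaussian to order five. Its covariance is
\[
\mathbf C(x,y)=\sum_{j\ge1}s_j\cos\big(\lambda_j(x-y)/T\big),
\]
which gives (i).

Let $x_1,\dots,x_k\in I$ be distinct and let $u\in\R^k$. Put $S(\lambda)=\sum_lu_le^{i\lambda x_l/T}$ for $\lambda\in\mathbb N$. We claim that
\begin{equation}\label{eq:SML}
S(\lambda_j)=0\ \text{ for all }j\quad\Longrightarrow\quad u=0 .
\end{equation}
By the Skolem--Mahler--Lech theorem \cite{Lech}, the zero set of a complex linear recurrence sequence is eventually periodic. The $\lambda_j$ meet every residue class infinitely often, so $S(\lambda)=0$ for all large $\lambda$. The numbers $e^{ix_l/T}$ are distinct, and a Vandermonde determinant gives $u=0$. Since $\sum u_lu_{l'}\mathbf C(x_l,x_{l'})=\sum_js_j|S(\lambda_j)|^2$, the network is admissible.

For (ii) we may assume that the inputs are distinct. On the event $\{a=1,r=0\}$ the vector $(p(x_l))_l$ equals $\Gamma(U)$, where $\Gamma(t)=(g_0(x_l/T+t))_l$. If $\langle u,\Gamma'(t)\rangle$ vanishes identically, then so do its Fourier coefficients, and \eqref{eq:SML} gives $u=0$. Hence the vectors $\Gamma'(t)$ span $\R^k$, and
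\[
(t_1,\dots,t_k)\longmapsto\Gamma(t_1)+\dots+\Gamma(t_k)
\]
is a local diffeomorphism at some point of $(0,2\pi)^k$. The $k$-th convolution power of the law of $(p(x_l))_l$ thus has a nonzero absolutely continuous component. Now \eqref{eq:BR} gives (ii).

For (iii), apply the same argument to $(\zeta_1,\dots,\zeta_k)\in\R^{2k}$ and the curve $(M_j(0)e^{i\lambda_jt})_{j\le k}$, whose tangents span $\R^{2k}$. The normalized sums $(\zeta_j^{(n)})_{j\le k}$ are within $C_kn^{-2}$ of their Gaussian limit in total variation, and $C_k$ does not depend on the $s_j$ with $j>N$. Choose $k_n\to\infty$ such that $C_{k_n}\le\eta_n/2$ for large $n$. For each $j>N$, decrease $s_j$ so that $\sqrt{2s_j}\le2^{-j}n^{-4}$ for the finitely many $n$ with $k_n<j$.

The network is the series \eqref{eq:series} with coefficients $\zeta^{(n)}_j$, and its limit is the same series with Gaussian coefficients. For large $n$, the tail $j>k_n$ of either series has expected supremum norm at most $n^{-4}$. By Markov's inequality, removing this tail moves the law by at most $n^{-2}$ in the Prokhorov distance. The total distance is at most $(\eta_n/2+2)n^{-2}$, which proves (iii). \qed

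\begin{remark}
In this example $|\zeta_j|\to1$ almost surely, although $\E|\zeta_j|^4=2$. The missing fourth moment is carried by the rare event $\{r=j\}$. Gaussian sixth moments would forbid this, and Section \ref{ss:translates} turns that observation into a general obstruction.
\end{remark}

\section{Obstructions to further acceleration}

\subsection{Hidden parameters that vary in two dimensions}

Suppose that the network is admissible, that $p$ is Gaussian to order $m\in\{4,6\}$, and that the law of $(w,b)$ has a nonzero absolutely continuous component. We use Lemma \ref{lem:H} with $h=(w,b)$.

There is a bounded Borel set $E_0\subset\R^2$ of positive Lebesgue measure on which this law has a density, and on which the density, $\alpha$ and $|w|$ lie between positive constants. For a signed measure $\ell$ on $I$ with $\ell(I)=0$, put
\[
F_\ell(w,b)=\int\sigma(wx+b)\,d\ell(x),
\]
so that $\int p\,d\ell=aF_\ell(w,b)$. For every Borel set $E\subset E_0$ with $|E|>0$, Lemma \ref{lem:H} gives
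\begin{equation}\label{eq:Lambda}
\|F_\ell\|_{L^m(E)}\le C_E\|F_\ell\|_{L^2(E)}\qquad\text{for all such }\ell,
\end{equation}
where the norms refer to Lebesgue measure.

Fix a Lebesgue density point $(w_0,b_0)\in E_0$. The next two lemmas concern the function $x\mapsto\sigma(w_0x+b_0)$. In their proofs we rename this function $\sigma$ and use the coordinates $(w/w_0,(b-b_0)/w_0)$. This preserves \eqref{eq:Lambda} and moves the density point to $(1,0)$. We write $B_\rho$ for the closed disc of radius $\rho$ about $(1,0)$.

\begin{lemma}\label{lem:smooth}
If $m=6$, then $x\mapsto\sigma(w_0x+b_0)$ is $C^\infty$ on $I^\circ$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_{(s)}$ denote the norm of the Sobolev space $H^s(\R)$. Since $\sigma\in L^2_{\rm loc}$, it is enough to show that, for $s\ge0$,
\begin{equation}\label{eq:gain}
\sigma\in H^s_{\rm loc}(I^\circ)\quad\Longrightarrow\quad\sigma\in H^{s+1/9}_{\rm loc}(I^\circ).
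\end{equation}
Fix a compact interval $J\subset I^\circ$ and a function $\chi_1\in C_c^\infty(I^\circ)$ equal to $1$ near $J$. Put $\sigma_1=\chi_1\sigma\in H^s(\R)$. Choose $\rho_0\le1/2$ such that $\chi_1(wx+b)=1$ for $x\in J$ and $(w,b)\in B_{\rho_0}$, and let $E=E_0\cap B_{\rho_0}$.

Let $f$ be real, smooth and supported in $J$, with $\int f=0$. Constants below do not depend on $f$. On $B_{\rho_0}$, the function $F=F_{f\,dx}$ is given by
\[
F(w,b)=\frac1{2\pi}\int\widehat{\sigma_1}(\omega)\,\widehat f(-w\omega)\,e^{i\omega b}\,d\omega .
\]
Averaging over $w$ gains half a derivative:
\[
\int_{1/2}^{3/2}|\widehat f(-w\omega)|^2\,dw\le C(1+|\omega|)^{2s}\|f\|_{(-s-1/2)}^2 .
\]
For $|\omega|\ge1$ this follows from the substitution $w\mapsto w\omega$, which produces a factor $|\omega|^{-1}$. For $|\omega|\le1$ it follows by pairing $f$ with $\chi_1(x)e^{iw\omega x}$. Plancherel's theorem in $b$ now gives
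\begin{equation}\label{eq:L2}
\|F\|_{L^2(E)}\le C\|f\|_{(-s-1/2)}.
\end{equation}

Next we bound the $L^6$ norm from below. Multiplication by a test function is bounded on every $H^t$, so $\|xf\|_{(1-s)}\le C\|f\|_{(1-s)}$. Differentiating the formula for $F$ and using the Cauchy--Schwarz inequality, we get
\[
|F|+|\nabla F|\le M:=C\|f\|_{(1-s)}\qquad\text{on }B_{\rho_0}.
\]
Hence $|F|\ge\frac12|F(1,0)|$ on $B_\rho$, where $\rho=\rho_0|F(1,0)|/M\le\rho_0$. Since $(1,0)$ is a density point, $|E\cap B_\rho|\ge\rho^2/C$. Thus
\[
|F(1,0)|^8\le CM^2\|F\|_{L^6(E)}^6 .
\]
Together with \eqref{eq:Lambda} and \eqref{eq:L2}, this yields
\begin{equation}\label{eq:interp}
\Big|\int\sigma f\,dx\Big|\le C\,\|f\|_{(1-s)}^{1/4}\,\|f\|_{(-s-1/2)}^{3/4}.
\end{equation}

Let $\chi\in C_c^\infty(J^\circ)$ be real and let $\Omega\ge1$. Take $f=(\chi\varphi)'$, where $\varphi$ is any real Schwartz function whose Fourier transform is supported in $\{\Omega\le|\omega|\le2\Omega\}$. Then $\|f\|_{(t)}\le C_t\Omega^{t+1}\|\varphi\|_2$ for every $t\in\R$, so \eqref{eq:interp} gives $|\langle\chi\sigma',\varphi\rangle|\le C\Omega^{7/8-s}\|\varphi\|_2$. By duality,
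\[
\int_{\Omega\le|\omega|\le2\Omega}\big|\widehat{\chi\sigma'}(\omega)\big|^2\,d\omega\le C\,\Omega^{2(7/8-s)}.
\]
Summing over dyadic $\Omega$ shows that $\chi\sigma'\in H^{s-8/9}$. As $J$ and $\chi$ were arbitrary, \eqref{eq:gain} follows.
\end{proof}

The second step needs only fourth moments.

\begin{lemma}\label{lem:poly}
If $x\mapsto\sigma(w_0x+b_0)$ is $C^\infty$ on $I^\circ$, then it is a polynomial on $I$.
\end{lemma}

\begin{proof}
We may take $m=4$. Fix a compact interval $J\subset I^\circ$. Choose $\rho_0\le1/2$ such that $wJ+b\subset I^\circ$ on $B_{\rho_0}$, and let $E=E_0\cap B_{\rho_0}$. For $x\in J^\circ$ and $k\ge1$, consider
\[
F(w,b)=w^k\sigma^{(k)}(wx+b).
\]
Taking divided differences in $x$ shows that $F$ is a uniform limit on $E$ of functions $F_\ell$. So it satisfies \eqref{eq:Lambda}, with a constant independent of $k$ and $x$.

We pass to the coordinates $(w,u)$, where $u=wx+b\in I$. This change preserves area. Let $E_u\subset[\frac12,\frac32]$ be the slice of $E$ at $u$, and let
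\[
E'=\{(w,u)\in E:\ |E_u\cap(w,\infty)|<2\delta\}.
\]
Each slice of $E'$ has length at most $2\delta$. By the Cauchy--Schwarz inequality and \eqref{eq:Lambda},
\[
\int_{E'}F^2\le C_E^2(2\delta|I|)^{1/2}\int_EF^2\le\frac12\int_EF^2,
\]
for a small $\delta>0$ that does not depend on $k$ or $x$.

If $(w,u)\in E\setminus E'$, then $|E_u\cap[w+\delta,\infty)|\ge\delta$, and so
\[
\int_{E_u}t^{2k}\,dt\ge\delta(w+\delta)^{2k}\ge\delta(1+\delta/2)^{2k}w^{2k}.
\]
Multiply by $\sigma^{(k)}(u)^2$ and integrate over $E\setminus E'$, whose slices have length at most $1$. We obtain
\[
\int_EF^2\ge\delta(1+\delta/2)^{2k}\int_{E\setminus E'}F^2\ge\frac\delta2(1+\delta/2)^{2k}\int_EF^2 .
\]
For a large $k$, independent of $x$, this forces $F=0$ almost everywhere on $E$. By continuity, $\sigma^{(k)}(x)=F(1,0)=0$. So $\sigma$ is a polynomial on each $J$, and hence on $I$.
\end{proof}

\begin{proposition}\label{prop:ac}
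Consider an admissible network in which the law of $(w,b)$ has a nonzero absolutely continuous component. Then $p$ is not Gaussian to order six. If $\sigma$ is $C^\infty$ on a dense open set, then $p$ is not Gaussian to order four.
\end{proposition}

\begin{proof}
Suppose that $p$ is Gaussian to order six. Almost every point of $E_0$ is a density point. By Lemmas \ref{lem:smooth} and \ref{lem:poly}, there are $d$ and an event $A$ of positive probability on which $p$ is a polynomial of degree at most $d$. Then $\{\xi\one_A:\xi\in\cH\}$ is finite dimensional, contrary to Lemma \ref{lem:H}(iii).

For the second statement, suppose that $p$ is Gaussian to order four. Replace $I$ by a small subinterval, and $E_0$ by its intersection with a small disc about a density point, so that $wI+b$ lies in the open set where $\sigma$ is smooth for all $(w,b)\in E_0$. Lemma \ref{lem:poly} alone then gives the same contradiction.
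\end{proof}

\subsection{Hidden parameters that vary in one dimension}\label{ss:translates}

The network of Section \ref{sec:example} is a countable mixture of families of translates. We now show that no such mixture does better. We shall use the following fact, proved in Appendix \ref{app}. An exponential polynomial is a finite linear combination of functions $x^je^{zx}$ with $z\in\C$.

\begin{lemma}\label{lem:mp}
Let $\nu\neq0$ be smooth and supported in $[-\frac1{100},\frac1{100}]$, with $\int\nu=0$. Let $u:\R\to\C^N$ be continuous, with $\nu*u=0$ on $[-3,3]$. Then one of the following holds:
\begin{enumerate}[(a)]
\item the components of $u$ are exponential polynomials on $[-2,2]$;
\item there are $z_j\in\C$ with $|z_j|\to\infty$, nonzero vectors $\gamma_j\in\C^N$, and bounded functions $\psi_j$ supported in $[-\frac1{100},\frac1{100}]$, such that $\int\psi_j=0$ and $(\psi_j*u)(x)=\gamma_je^{z_jx}$ on $[-3,3]$.
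\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:tr}
Let $q(x)=a\,\sigma_r(x+\tau)+c$, $x\in I$, where $r$ takes countably many values, each $\sigma_r:\R\to\R$ is continuous, and $\tau$ has a density. If $q$ is centered and has nondegenerate covariance, then it is not Gaussian to order six.
\end{proposition}

\begin{proof}
Suppose that it is. After an affine change of the input, $I=[-5,5]$. By absorbing the integer part of $\tau$ into the index $r$, we may assume that $\tau\in[0,1]$. Label the values of $r$ of positive probability by $1,2,\dots$, and choose $N$ such that
\[
A=\{r\le N\}\qquad\text{satisfies}\qquad\bbP(A^c)\le10^{-6}.
\]
We use Lemma \ref{lem:H} with $h=(r,\tau)$.

\smallskip
\emph{Step 1: mean periodicity.} Let $\delta=1/(200N)$ and fix $l\le N$. There is a set $E\subset[t_0,t_0+\delta]\subset[0,1]$ of positive measure on which $\alpha(l,\cdot)$ and the density of $\tau$ given $r=l$ lie between positive constants. Apply Lemma \ref{lem:H}(iii) to the event $\{r=l,\tau\in E\}$. It shows that the closed span in $L^2(E)$ of the functions
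\[
t\longmapsto\sigma_l(x+t)-\sigma_l(y+t),\qquad x,y\in I,
\]
is contained in $L^6(E)$. This span is therefore a proper subspace. Choose a nonzero $v\in L^2(E)$ orthogonal to it, and extend $v$ by zero. Then $\int v(t)\sigma_l(x+t)\,dt$ is constant for $x\in I$.

The function $\tilde v(y)=v(t_0-y)$ is supported in $[-\delta,0]$, and $\tilde v*\sigma_l$ is constant on $[-4,4]$. Put $\nu_l=\tilde v*\phi'$, where $0\neq\phi\in C_c^\infty(-\delta,\delta)$, and let $\nu=\nu_1*\dots*\nu_N$. This function is nonzero, because its Fourier transform is a product of nonzero entire functions. It has integral zero and is supported in $[-\frac1{100},\frac1{100}]$. Moreover $\nu*\sigma_l=0$ on $[-3,3]$ for all $l\le N$.

\smallskip
\emph{Step 2: isolating the modes.} Apply Lemma \ref{lem:mp} to $u=(\sigma_1,\dots,\sigma_N)$. In case (a), on the event $A$ the restriction of $q$ to $[-1,1]$ lies in a fixed finite dimensional space. This contradicts Lemma \ref{lem:H}(iii) for the interval $[-1,1]$. So (b) holds.

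By Lemma \ref{lem:H}(i), the variables $Z_j=\int\psi_j(y)q(-y)\,dy$ belong to $\cH+i\cH$. They satisfy
\[
Z_j=a\,\gamma_{j,r}\,e^{z_j\tau}\qquad\text{on }A .
\]
They are nonzero, since $a\neq0$ almost surely. We rescale $\psi_j$ and $\gamma_j$ so that $\E|Z_j|^2=1$. Wick's formula for the real and imaginary parts, with the triangle inequality in $L^3$, gives
\begin{equation}\label{eq:six}
\|Z_j\|_6^2\le15^{1/3}<5/2 .
\end{equation}

\smallskip
\emph{Step 3: the moduli converge on $A$.} Write $z_j=\mu_j+i\beta_j$. We claim that, along a subsequence,
\begin{equation}\label{eq:V}
Z_je^{-i\beta_j\tau}\one_A\longrightarrow V\ \text{ in }L^4,\qquad\text{and either }V=0\text{ or }|\beta_j|\to\infty .
\end{equation}
By \eqref{eq:six}, it suffices to obtain almost sure convergence.

If $(\mu_j)$ is bounded, then $|\beta_j|\to\infty$, and the normalization bounds the vectors $\gamma_j$. We pass to a subsequence along which $\mu_j$ and $\gamma_j$ converge.

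Suppose instead that $\mu_j\to+\infty$ along a subsequence. For $l\le N$, let $t_l$ be the essential supremum of $\tau$ on $\{r=l\}$. For $t<t_l$ and large $j$,
\[
|\gamma_{j,l}|^2e^{2\mu_jt}\,\E\big[a^2\one_{\{r=l,\,\tau>t\}}\big]\le1,
\]
and the expectation is positive. So $Z_j\to0$ on $\{r=l,\tau<t\}$. Since $\tau$ has no atoms, $Z_j\to0$ almost surely on $A$. The case $\mu_j\to-\infty$ is symmetric. This proves \eqref{eq:V}.

\smallskip
\emph{Step 4: the contradiction.} Fix $j$ and let $k\to\infty$ along the subsequence. Since $\tau$ has a density, \eqref{eq:V} and the Riemann--Lebesgue lemma give
\[
\E[Z_jZ_k\one_A]\to0,\qquad\E[Z_j\overline{Z_k}\one_A]\to0 .
\]
By H\"older's inequality and \eqref{eq:six}, $\E[|Z_jZ_k|\one_{A^c}]\le\frac52\cdot10^{-4}$. Also, $|Z_j|^2\one_A$ converges in $L^2$ by \eqref{eq:V}. So we can choose $j$, and then $k$, such that $D=|Z_j|^2-|Z_k|^2$ satisfies
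\[
\E[D^2\one_A]\le\tfrac14,\qquad|\E Z_jZ_k|\le\tfrac1{10},\qquad|\E Z_j\overline{Z_k}|\le\tfrac1{10}.
\]
By \eqref{eq:six} again, $\E[D^2\one_{A^c}]\le\|D\|_3^2\,\bbP(A^c)^{1/3}\le\frac14$. Hence $\E D^2\le\frac12$.

On the other hand, for $Z,Z'\in\cH+i\cH$, Wick's formula gives
\[
\operatorname{Cov}(|Z|^2,|Z'|^2)=|\E Z\overline{Z'}|^2+|\E ZZ'|^2 .
\]
Therefore $\E D^2\ge1+1-\frac4{100}$, a contradiction.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem \ref{thmB}]
By Lemma \ref{lem:rate}, it suffices to show that $p$ is not Gaussian to order six.

If $(w,b)$ has an atom, then on the corresponding event every increment is a constant multiple of $a$, and Lemma \ref{lem:H}(iii) applies. If its law has a nonzero absolutely continuous component, we use Proposition \ref{prop:ac}. This settles (R1).

Suppose that $w$ is discrete and $b$ has a density. If $\bbP(w=0)>0$, then all increments vanish on $\{w=0\}$, and Lemma \ref{lem:H}(iii) applies again. Otherwise we use Proposition \ref{prop:tr}, with $r=w$, $\tau=b/w$ and $\sigma_r(z)=\sigma(rz)$.

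Finally, suppose that $b$ is discrete and $w$ has a density. Restrict to a compact subinterval of $I$ not containing $0$, and write its points as $x=\theta e^y$ with a fixed sign $\theta$. Then
\[
p(\theta e^y)=a\,\sigma\big(b+\theta\operatorname{sgn}(w)\,e^{y+\log|w|}\big)+c .
\]
Proposition \ref{prop:tr} applies in the variable $y$, with $r=(b,\operatorname{sgn}w)$ and $\tau=\log|w|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
By Lemma \ref{lem:rate}, it suffices to rule out Gaussianity to order four. In case (i) this is Lemma \ref{lem:H}(ii), and in case (ii) it is Proposition \ref{prop:ac}.

In case (iii), let $x_1<\dots<x_5$ have spacing $\Delta$, and put $d_i=p(x_{i+1})-p(x_i)$. The vector $d=(d_1,\dots,d_4)$ has an invertible covariance matrix $\Sigma$. Suppose that $d$ is Gaussian to order four.

For ReLU, $p$ is affine on at least one of $[x_1,x_3]$ and $[x_3,x_5]$. Thus $(d_2-d_1)(d_4-d_3)=0$. But by Wick's formula the second moment of this product is at least $\E(d_2-d_1)^2\,\E(d_4-d_3)^2>0$.

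The logistic function reduces to $\tanh$ by a change of parameters. For $\tanh$, put $h_i=\cosh(wx_i+b)$. Then
\[
d_i=\frac{a\sinh(w\Delta)}{h_ih_{i+1}},\qquad h_{i-1}+h_{i+1}=2\cosh(w\Delta)\,h_i .
\]
These relations give the cubic identity
\[
Q(d):=d_2d_4(d_1+d_2)-d_1d_3(d_3+d_4)=0 .
\]
Wick's formula gives $0=\E[d\,Q(d)]=\Sigma\,\E[\nabla Q(d)]$, so $\E[\nabla Q(d)]=0$. The second component of this equation reads $\E[d_4(d_1+2d_2)]=0$. This is impossible, because all the $d_i$ have the sign of $a\sinh(w\Delta)$, which is not almost surely zero.
\end{proof}

\appendix

\section{Mean periodic functions on an interval (Proof of Lemma \ref{lem:mp})}\label{app}

Let $\delta=1/100$ and $\Lambda(z)=\int\nu(t)e^{-zt}\,dt$. For $z\in\C$ define
\[
\nu_z(y)=\int_{-\infty}^ye^{z(y-t)}\nu(t)\,dt\quad(y\le0),\qquad
\nu_z(y)=-\int_y^\infty e^{z(y-t)}\nu(t)\,dt\quad(y>0).
\]
This function is supported in $[-\delta,\delta]$, is entire in $z$, and is bounded by $\|\nu\|_1e^{\delta|z|}$. It satisfies
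\[
(\partial_y-z)\nu_z=\nu-\Lambda(z)\,\delta_0,
\]
where $\delta_0$ is the Dirac mass. Integrating this identity, and convolving it with $u$, we get
\begin{equation}\label{eq:res}
z\int\nu_z=\Lambda(z),\qquad (z-\partial_x)(\nu_z*u)=\Lambda(z)\,u\quad\text{on }(-3,3).
\end{equation}
Thus $R(z,x)=(\nu_z*u)(x)/\Lambda(z)$ is meromorphic in $z$, with values in $C([-3,3],\C^N)$, and $(z-\partial_x)R=u$. We distinguish two cases.

\subsection{Infinitely many poles}

The poles are zeros of $\Lambda$, so they tend to infinity. Let $z_0\neq0$ be a pole. Let $d$ be the least integer for which $\psi=\partial_z^d\nu_z|_{z=z_0}$ satisfies $\psi*u\not\equiv0$ on $[-3,3]$. Since $z_0$ is a pole, $\Lambda$ vanishes there to order greater than $d$. Differentiating \eqref{eq:res} up to $d$ times at $z_0$ gives $\int\psi=0$ and $(z_0-\partial_x)(\psi*u)=0$. Hence $\psi*u=\gamma e^{z_0x}$ with $\gamma\neq0$, and (b) holds.

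\subsection{Finitely many poles}

We treat each component separately. Choose a nonzero polynomial $P$ such that $\Phi_x(z)=P(z)R(z,x)$ is entire for all $x\in[-3,3]$. Each $\Phi_x$ is a quotient of two entire functions bounded by $e^{\delta|z|}$ times a polynomial in $|z|$.

We use two standard inequalities for the Nevanlinna characteristic \cite[Chapter 1]{Hayman}. The first is $T(\rho,f/g)\le T(\rho,f)+T(\rho,g)+O(1)$. The second is $\log\max_{|z|=\rho}|\Phi|\le3T(2\rho,\Phi)$, for entire $\Phi$. They give $\log|\Phi_x(z)|\le12\delta|z|+O(\log|z|)$. In particular, for each $x$,
\begin{equation}\label{eq:type}
|R(z,x)|\le e^{|z|/4}\qquad\text{for large }|z|.
\end{equation}

Fix $x\in[-2,2]$. Solving $(z-\partial_x)R=u$ gives
\begin{equation}\label{eq:ode}
R(z,x)=e^{\mp z}R(z,x\pm1)+\int_x^{x\pm1}e^{z(x-t)}u(t)\,dt .
\end{equation}
Use the upper signs in the sector $\Re z\ge|z|/2$ and the lower signs in the sector $\Re z\le-|z|/2$. By \eqref{eq:type}, $R(z,x)=O(1/|z|)$ in both, so $\Phi_x$ grows at most polynomially there. The two remaining sectors have opening $\pi/3$, and $\Phi_x$ has exponential type. By the Phragm\'en--Lindel\"of principle it grows at most polynomially in these sectors too. So $\Phi_x$ is a polynomial.

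It follows that $R(\cdot,x)$ is rational and vanishes at infinity. Letting $z\to+\infty$ along the real axis in \eqref{eq:ode}, we find
\[
u(x)=\lim_{z\to+\infty}zR(z,x)=\sum_{z_0}\operatorname{Res}_{z=z_0}R(z,x).
\]
Let $R_k(x)$ be the Laurent coefficients of $R$ at a pole $z_0$ of order $j$. The equation $(z-\partial_x)R=u$ gives $(\partial_x-z_0)R_k=R_{k-1}$ for $k<0$. So the residue $R_{-1}$ is annihilated by $(\partial_x-z_0)^j$, and is an exponential polynomial. Hence (a) holds. \qed

\end{document}
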